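# Sharp Limits of ℓ₁ Recovery in Multichannel Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multichannel dictionary $\Psi=\Xi\otimes\Phi$ combines a spectral dictionary $\Xi$ with a spatial dictionary $\Phi$. Bobin, Moudden, Fadili and Starck guarantee $\ell_1$ recovery of $K$-sparse data for $K$ up to about $1/(2\max\{\mu_\Xi,\mu_\Phi\})$, where $\mu$ denotes coherence. For real, noiseless data, we determine how far this can be improved when each factor performs well alone, as measured by its null space constant $\theta_K$. First, if both factors have $\theta_K\le\theta$ for a fixed $\theta\in(0,1/2)$, the guarantee extends to $K$ of order $1/(\mu_\Xi\mu_\Phi)$, and in the worst case no further. Second, with no assumption on coherence, if the constants of the factors are at most $a$ and $b\le a$, the largest possible $\theta_K(\Psi)$ is
$$\min\Big\{1,\ a+a\big(Kb^2/\log(e/b)\big)^{1/4}\Big\}$$
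up to absolute constant factors. For small $a=b=\theta$, the worst-case recovery threshold is therefore of order $\theta^{-6}\log(1/\theta)$. Both limits are attained by unions of two orthonormal bases in high dimension, each of which allows recovery of a number of atoms proportional to its dimension.

## Introduction

This paper studies what is lost when two good dictionaries are combined into a multichannel dictionary. Data with $m$ channels of $t$ samples form an $m\times t$ matrix $\mathbf X$. Bobin, Moudden, Fadili and Starck [1] model them as $\mathbf X=\Xi\alpha\Phi^T$, where $\alpha$ is sparse and $\Xi$ and $\Phi$ are unions of orthonormal bases. Their multichannel Morphological Component Analysis (mMCA) is built on a penalized form of Basis Pursuit:
$$\min_\beta\|\beta\|_1\quad\text{s.t.}\quad \mathbf X=\Xi\beta\Phi^T. \tag{1}$$
They note [1, Section 1.2] that (1) recovers every $K$-sparse $\alpha$ when
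$$K<\frac12\Big(1+\frac1{\max\{\mu_\Xi,\mu_\Phi\}}\Big). \tag{2}$$
They also remark that components which differ both spectrally and spatially have the much smaller coherence $\mu_\Xi\mu_\Phi$. This product does not enter their guarantees.

If only the coherences are known, (2) has the right order, since a single factor can already fail at that scale [2]. That obstruction is not a multichannel one, and many dictionaries work far beyond their coherence bound. We ask how large $K$ can be when each factor is known to recover $K$-sparse vectors with some margin.

The closest earlier work concerns Kronecker products of sensing matrices. Jokar and Mehrmann [5] computed the spark and the coherence of a product, and Jokar [6] discussed its null space property. The restricted isometry constants satisfy $1+\delta_K(\Psi)\le(1+\delta_K(\Xi))(1+\delta_K(\Phi))$ [7], a bound refined in [8]. Restricted isometry is, however, strictly stronger than what $\ell_1$ recovery requires [9]. Decoding one mode at a time [10] needs only the null space property of each factor, but it does not solve (1). We know of no published upper bound on the null space constant of a product in terms of those of its factors.

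**Contributions :** Section 1 gives two such bounds. The first shows that the constant of $\Psi$ is close to that of its worse factor as long as $K\mu_\Xi\mu_\Phi$ is small. The second holds at any coherence. Section 2 constructs pairs of orthonormal bases showing that the first bound has the optimal range and that the second has the optimal order, including its logarithm. All proofs are in the appendix.

## Notations and definitions

A dictionary is a real matrix whose columns, the atoms, have unit norm. Our $\Phi$ is thus the transpose of that in [1]. The coherence is the largest absolute scalar product between two distinct atoms. The dictionary $\Psi=\Xi\otimes\Phi$ acts by $\alpha\mapsto\Xi\alpha\Phi^T$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of a matrix are taken entrywise.

The *null space constant* of order $K$ is
$$\theta_K(\Phi)=\sup\{\|v_\Lambda\|_1:\ v\in\ker\Phi,\ \|v\|_1\le1,\ |\Lambda|\le K\}.$$
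Every $K$-sparse vector is the unique solution of its Basis Pursuit problem if and only if $\theta_K<1/2$ [2–4]. We use two elementary facts:
$$\theta_{jK}\le j\,\theta_K,\qquad \theta_K(\Psi)\ge\max\{\theta_K(\Xi),\theta_K(\Phi)\}. \tag{3}$$
The second follows by placing a kernel vector of one factor in a single row or column.

We write $L_b=\log(e/b)$. The letter $C$ denotes an absolute constant that may change from line to line.

## 1 Transferring Recovery Guarantees To Multichannel Dictionaries

### 1.1 Incoherent factors

**Theorem 1 (Product of the coherences).** *Let $\Xi$ and $\Phi$ have coherences at most $\mu_1>0$ and $\mu_2>0$. Suppose that $\theta=\max\{\theta_K(\Xi),\theta_K(\Phi)\}\le1/2$. Then*
$$\theta\le\theta_K(\Xi\otimes\Phi)\le\theta+5\sqrt{K\mu_1\mu_2}.$$

When both coherences equal $\mu$, this moves the guaranteed sparsity from order $\mu^{-1}$ to order $\mu^{-2}$, provided that $\theta$ stays bounded away from $1/2$ at that order. By (3), the condition $\theta<1/2$ is necessary.

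### 1.2 Arbitrary factors

**Theorem 2 (Null space constant of a product).** *Let $0<b\le a\le1$. If $\theta_K(\Xi)\le a$ and $\theta_K(\Phi)\le b$, then*
$$\theta_K(\Xi\otimes\Phi)\le Ca\Big(1+\big(Kb^2/L_b\big)^{1/4}\Big).$$

**Where the exponent comes from :** The proof combines two estimates. Apart from terms of order $a$, a support contained in $r$ rows costs $a\sqrt{r/L_b}$, and a support with at most $s$ entries in each row and column costs $ab\sqrt s$. Any support splits into a few heavy rows, a few heavy columns and a light remainder. Balancing the two costs under $rs=K$ gives the bound.

## 2 Limits Of Multichannel Sparse Recovery

### 2.1 Hard pairs of orthonormal bases

The examples have two spectral bases and two spatial bases, as in the separation experiment of [1].

**Theorem 3 (Examples).** *There is an absolute constant $C_*\ge1$ with the following property. Let $0<b\le a\le1$, $h\ge1$ and $\mu_1,\mu_2\in(0,1]$. There is $c>0$, depending on these parameters, such that for all sufficiently large $m$ and $t$ there are unions of two orthonormal bases, $\Xi$ in $\mathbb R^m$ and $\Phi$ in $\mathbb R^t$, with*
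$$\mu_\Xi\le\mu_1,\qquad\mu_\Phi\le\mu_2,\qquad\theta_{\lfloor cm\rfloor}(\Xi)\le a,\qquad\theta_{\lfloor ct\rfloor}(\Phi)\le b,$$
*and*
$$\theta_K(\Xi\otimes\Phi)\ge\frac{ah}{ah+C_*}\qquad\text{for every}\quad K\ge\frac{144\,h^4L_b}{b^2\mu_1\mu_2}.$$

Taking $h=2C_*/a$ gives $\theta_K(\Psi)\ge2/3$ at a sparsity that does not depend on $m$ or $t$.

The construction uses a variant of Kashin's decomposition [13]. It also uses a cancellation between the kernels of the two factors that leaves only an identity block. This idea is inspired by Valiant's example on the testability of tensor codes [14].

### 2.2 Sharp thresholds

**Corollary 1 (Exact order).** *Let $K\ge1$ and $0<b\le a\le1$. The supremum of $\theta_K(\Xi\otimes\Phi)$ over dictionaries of all dimensions with $\theta_K(\Xi)\le a$ and $\theta_K(\Phi)\le b$ lies within absolute constant factors of*
$$\min\Big\{1,\ a+a\big(Kb^2/L_b\big)^{1/4}\Big\}.$$
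*The same holds if both factors are required to be unions of two orthonormal bases.*

Given $a$ and $b$, call $K$ *safe* if (1) recovers every $K$-sparse matrix whenever $\theta_K(\Xi)\le a$ and $\theta_K(\Phi)\le b$.

**Corollary 2 (Recovery thresholds).** *There are absolute constants $a_0,c_0,C>0$ such that the following hold.*

*(i) Let $a=b=\theta\in(0,1/2)$, and consider only factors with coherences at most $\mu_1,\mu_2\in(0,1]$. Then*
$$K<\frac{(1-2\theta)^2}{100\,\mu_1\mu_2}\ \text{ is safe},\qquad K\ge\frac{C\,\theta^{-6}L_\theta}{\mu_1\mu_2}\ \text{ is not.}$$

*(ii) Let $0<b\le a\le a_0$, with no restriction on coherence. Then*
$$K\le c_0\frac{L_b}{a^4b^2}\ \text{ is safe},\qquad K\ge C\frac{L_b}{a^4b^2}\ \text{ is not.}$$

*In both cases the failure occurs for unions of two orthonormal bases.*

### 2.3 Relations with mMCA and with separate decoding

**The mMCA objective :** Take an example with $\theta_K(\Psi)\ge2/3$. Splitting an extremal kernel element gives a nonzero $K$-sparse $\alpha$ and an $\alpha'$ that represent the same data $\mathbf X$, with $\|\alpha'\|_1\le\frac12\|\alpha\|_1$. The objective of [1, Equation (16)] is
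$$\|\mathbf X-\Xi\beta\Phi^T\|_F^2+2\lambda\|\beta\|_1 .$$
Comparison with $\alpha'$ shows that any minimizer satisfies $\|\beta\|_1\le\|\alpha'\|_1$. Hence $\|\beta-\alpha\|_1\ge\frac12\|\alpha\|_1$ for every $\lambda>0$.

**Separate decoding :** Suppose also that $a<1/2$ and that $m$ and $t$ are large. The same data are then decoded exactly one mode at a time, as in [10]. Each row of $\Xi\alpha$ is $K$-sparse, so Basis Pursuit in $\Phi$ recovers it from the corresponding channel. Basis Pursuit in $\Xi$ then recovers each column of $\alpha$. The failure is therefore caused by the joint convex relaxation.

## 3 Conclusion

For factors whose null space constants are bounded by a fixed $\theta\in(0,1/2)$, the worst-case sparsity scale of multichannel Basis Pursuit is the inverse product of the coherences. Without incoherence, the worst-case null space constant of the product is given by Corollary 1.

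We have not determined the joint dependence on all four parameters $a,b,\mu_1,\mu_2$. The examples need many channels, and by the bound of [7] their two factors cannot both have small restricted isometry constants of order $2K$. They limit general guarantees and do not assert that any particular pair of transforms fails.

## Appendix : Proofs

Let $\mathcal V=(\ker\Xi)^\perp$ and $\mathcal W=(\ker\Phi)^\perp$. The orthogonal complement of $\ker\Psi$ is $\mathcal V\otimes\mathcal W$, the space of matrices with all columns in $\mathcal V$ and all rows in $\mathcal W$.

In the first two proofs, $\Lambda$ is a set of at most $K$ entries, and $I$ and $J$ are the sets of rows and columns that it meets. Thus $|I|,|J|\le K$.

### Proof of Theorem 1

The lower bound is (3). Put $\eta=\sqrt{K\mu_1\mu_2}$ and $\gamma=\theta/(1-\theta)\le1$. We may assume $\eta\le1$. Let $\alpha\in\ker\Psi$ with $\|\alpha\|_1=1$, and let $\sigma=\operatorname{sign}(\alpha_\Lambda)$.

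Every $v\in\ker\Phi$ satisfies $\|v_J\|_1\le\gamma\|v_{J^c}\|_1$. Let $y$ be supported on $J$ with $\|y\|_\infty\le1$. The functional $v_{J^c}\mapsto-\langle y,v\rangle$ is then well defined and has norm at most $\gamma$. By the Hahn–Banach theorem there is $y'$ supported on $J^c$ with $\|y'\|_\infty\le\gamma$ and $y+y'\in\mathcal W$. The same holds for $I$ and $\mathcal V$.

Split $\sigma=\sigma_1+\sigma_2+\sigma_3$ as follows.

- $\sigma_1$ keeps the rows with more than $\eta/\mu_2$ entries of $\Lambda$. There are at most $K\mu_2/\eta=\eta/\mu_1$ such rows.
- $\sigma_2$ keeps what remains in the columns with more than $\eta/\mu_1$ entries of $\Lambda$. There are at most $\eta/\mu_2$ such columns.
- $\sigma_3$ is the rest.

Extending the nonzero rows of $\sigma_1$ as above gives $Y$, supported on $I\times J^c$, such that $\sigma_1+Y$ has its rows in $\mathcal W$. Likewise there is $Z$, supported on $I^c\times J$, such that $\sigma_2+Z$ has its columns in $\mathcal V$. The sum $Y+Z$ vanishes on $\Lambda$, and $\|Y+Z\|_\infty\le\gamma$.

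With the Gram matrices $G_1=\Xi^T\Xi$ and $G_2=\Phi^T\Phi$, define
$$M=G_1(\sigma_1+Y)+(\sigma_2+Z)G_2+G_1\sigma_3G_2\ \in\ \mathcal V\otimes\mathcal W .$$
We have $\|G_i-\mathrm{Id}\|_\infty\le\mu_i$. The matrix $\sigma_1+Y$ has at most $\eta/\mu_1$ nonzero rows and entries bounded by 1, so multiplication by $G_1$ changes each entry by at most $\eta$. The second term is symmetric. The row and column counts of $\sigma_3$ give $\|G_1\sigma_3G_2-\sigma_3\|_\infty\le2\eta+\eta^2$. Therefore $\|M-\sigma-Y-Z\|_\infty\le5\eta$.

Since $\langle M,\alpha\rangle=0$,
$$\|\alpha_\Lambda\|_1\le\gamma\,(1-\|\alpha_\Lambda\|_1)+5\eta .$$
Thus $\|\alpha_\Lambda\|_1\le(\gamma+5\eta)/(1+\gamma)\le\theta+5\eta$. ∎

### Proof of Theorem 2

Define the seminorm
$$[D]=\sup\{\langle D,\alpha\rangle:\alpha\in\ker\Psi,\ \|\alpha\|_1\le1\}.$$
It vanishes on $\mathcal V\otimes\mathcal W$ and is at most $\|D\|_\infty$. We must bound $[\sigma]$ for $\sigma$ supported on $\Lambda$ with $\|\sigma\|_\infty\le1$. Below, $\sigma$ always denotes such a matrix, and $\|D\|_{\rm col}$ is the largest Euclidean norm of a column of $D$.

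If $u$ is supported on $I$, the functional $\langle u,\cdot\rangle$ has norm at most $a\|u\|_\infty$ on $\ker\Xi$. By Hahn–Banach we can choose $T(u)$ with
$$u-T(u)\in\mathcal V,\qquad\|T(u)\|_\infty\le a\|u\|_\infty .$$
Similarly, for $w$ supported on $J$, choose $T'(w)$ with $w-T'(w)\in\mathcal W$ and $\|T'(w)\|_\infty\le b\|w\|_\infty$. These maps need not be linear. We apply them only to random vectors that take finitely many values.

The next three lemmas do not use $b\le a$, so they also hold with the two factors exchanged.

**Lemma 1.** *(i) Let $u$ and $z$ be random vectors with $u$ supported on $I$, $\|u\|_\infty\le1$ and $z\in\mathcal W$. Then $[\mathbb E\,uz^T]\le a\max_j\mathbb E|z_j|$.*

*(ii) If $D$ vanishes outside the rows $I$ and has its rows in $\mathcal W$, then $[D]\le a\|D\|_{\rm col}$.*

*Proof.* For (i), the matrix $\mathbb E(u-T(u))z^T$ lies in $\mathcal V\otimes\mathcal W$, and the entries in column $j$ of $\mathbb E\,T(u)z^T$ are bounded by $a\,\mathbb E|z_j|$. For (ii), apply (i) with independent uniform signs $u$ on $I$ and $z=D^Tu$. ∎

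**Lemma 2 (Few rows).** *If $\sigma$ has at most $r$ nonzero rows, then $[\sigma]\le b+Ca(1+\sqrt{r/L_b})$.*

*Proof.* Let $I_0$ be the set of nonzero rows. We may assume $|I_0|=r\ge1$. Let $u$ consist of independent uniform signs on $I_0$, and put
$$\ell=\min\{r,\lceil\log_{11}(e/b)\rceil\},\qquad\tau=\sqrt{r\ell/8},\qquad\kappa=r/\tau .$$

Fix a sign vector $\xi$ on $I_0$ and let $S=\langle u,\xi\rangle$. By the Paley–Zygmund inequality, a sum of $k$ independent signs is at least $\sqrt k/2$ with probability at least $3/32>1/11$. Dividing $I_0$ into $\ell$ groups of size at least $r/(2\ell)$ gives
$$\mathbb P(S\ge\tau)\ge11^{-\ell}\ge b/30 .$$
Set $f=r\,\mathbf 1_{S\ge\tau}/\mathbb E[S\mathbf 1_{S\ge\tau}]$. The variables $u_i\xi_i$ are exchangeable, so
$$\mathbb E[fu]=\xi,\qquad\mathbb E|f|\le\kappa,\qquad|f|\le30\kappa/b .$$
Each column of $\sigma$ is a convex combination of such sign vectors. Hence $\sigma=\mathbb E\,uw^T$ for a random $w$ supported on $J$, with $\mathbb E|w_j|\le\kappa$ and $\|w\|_\infty\le30\kappa/b$. In particular $\|T'(w)\|_\infty\le30\kappa$.

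Let $Y=\mathbb E\,u\,T'(w)^T$. Bessel's inequality gives $\|Y\|_{\rm col}\le30\kappa$. Let $Y_0$ be obtained by applying $T'$ to each row of $\sigma$, so that $\|Y_0\|_\infty\le b$ and $\|Y_0\|_{\rm col}\le b\sqrt r$. Both $\sigma-Y$ and $\sigma-Y_0$ have their rows in $\mathcal W$, and hence so does $Y-Y_0$. Write
$$\sigma=\mathbb E\,u\,(w-T'(w))^T+(Y-Y_0)+Y_0 .$$
Applying the two parts of Lemma 1 to the first two terms gives
$$[\sigma]\le31a\kappa+a(30\kappa+b\sqrt r)+b .$$
Finally, $\kappa\le C(1+\sqrt{r/L_b})$ and $b\le L_b^{-1/2}$. ∎

**Lemma 3 (Light rows and columns).** *Let $s\ge2$ be an integer. If every row and every column of $\sigma$ has at most $s$ nonzero entries, then $[\sigma]\le e(a+b)+8ab\sqrt s$.*

*Proof. Step 1: corrections on one side.* Let $w_j$, $j\in J$, be independent, equal to $s$ and to $-s$ with probability $1/(2s)$ each, and zero otherwise. Then $\mathbb E|w_j|=1$ and $\mathbb Ew_j^2=s$.

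Let $J_i$ be the support of row $i$ of $\sigma$. If exactly one $j\in J_i$ has $w_j\ne0$, set
$$u_i=\sigma_{ij}\operatorname{sign}(w_j)\,(1-1/s)^{1-|J_i|}.$$
Otherwise set $u_i=0$. Then $\|u\|_\infty\le e$ and $\sigma=\mathbb E\,uw^T$.

The matrix $Z=\mathbb E\,T(u)w^T$ vanishes outside the columns $J$, and $\sigma-Z$ has its columns in $\mathcal V$. We have $\|Z\|_\infty\le ea$. By Bessel's inequality, each row of $Z$ has Euclidean norm at most $ea\sqrt s$.

Symmetrically, there is $Y$ vanishing outside the rows $I$ such that $\sigma-Y$ has its rows in $\mathcal W$, with $\|Y\|_\infty\le eb$ and $\|Y\|_{\rm col}\le eb\sqrt s$.

*Step 2: a linear correction adapted to $\sigma$.* Equip $\mathbb R^J$ with the Euclidean norm
$$|y|^2=\|y\|_2^2+\|\sigma y\|_2^2/s .$$
The coordinate vectors satisfy $|e_j|\le\sqrt2$. The dual norm is also Euclidean, so $|y|_*=\mathbb E|\langle g,y\rangle|$ for a suitable Gaussian vector $g$.

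Let $\beta$ be a matrix whose rows are indexed by $J$ and lie in $\ker\Phi$. Denote its columns by $\beta^k$. Applying $\theta_K(\Phi)\le b$ to $\beta^Tg$ and averaging gives
$$\sum_{k\in J}|\beta^k|_*\le b\sum_k|\beta^k|_* .$$
This is the known vector-valued form of the null space property [11, 12]. It shows that, on such matrices, $\beta\mapsto\sum_{j\in J}\beta_{jj}$ has norm at most $\sqrt2\,b$ with respect to $\sum_k|\beta^k|_*$.

Extend this functional by Hahn–Banach to all matrices with rows indexed by $J$, and pad the representing matrix with zero rows. We obtain a square matrix $Q$ whose columns satisfy $|Q^k|\le\sqrt2\,b$. If $P$ is the coordinate projection onto $J$, then $P-Q$ has its rows in $\mathcal W$. By the definition of $|\cdot|$,
$$\|Q\|_{\rm col}\le\sqrt2\,b,\qquad\|\sigma Q\|_{\rm col}\le b\sqrt{2s}.$$

*Step 3: combination.* Since $(\sigma-Z)P=\sigma-Z$,
$$\sigma=(\sigma-Z)(P-Q)+Z+Y-ZQ+(\sigma Q-Y).$$
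The first term lies in $\mathcal V\otimes\mathcal W$. The next two contribute at most $e(a+b)$. By Cauchy–Schwarz, $\|ZQ\|_\infty\le\sqrt2\,e\,ab\sqrt s$. The last term equals $(\sigma-Y)-\sigma(P-Q)$, so Lemma 1(ii) applies and bounds it by $(\sqrt2+e)\,ab\sqrt s$. Since $\sqrt2\,e+\sqrt2+e<8$, the lemma follows. ∎

To prove the theorem, put $h=(Kb^2/L_b)^{1/4}$. Then $h^2/b^2\ge1$, so $s=\lfloor h^2/b^2\rfloor+1$ satisfies $2\le s\le2h^2/b^2$ and $K/s\le h^2L_b$.

Split $\sigma$ into three parts: the rows with more than $s$ entries of $\Lambda$, what remains in the columns with more than $s$ entries of $\Lambda$, and the rest. There are at most $K/s$ such rows and at most $K/s$ such columns. Lemma 2, its transpose and Lemma 3 give
$$[\sigma]\le C\Big(a+b+ah+bh\sqrt{L_b/L_a}\Big).$$
The function $x\sqrt{\log(e/x)}$ increases on $(0,1]$, so $b\sqrt{L_b/L_a}\le a$. Hence $[\sigma]\le Ca(1+h)$. ∎

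### Proof of Theorem 3

We begin with a form of Kashin's theorem [13] for projections of the $\ell_1$ ball, proved by the usual net argument. We write $P_E$ for the orthogonal projection onto $E$.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. If $E,E'\subset\mathbb R^n$ are subspaces of the same dimension $d\ge n/2$, there is an isometry $O:E\to E'$ such that $\|OP_E\|_\infty\le C_0\sqrt{\log(2n)/n}$ and*
$$\sqrt n\,\|P_Ex\|_2\le C_0(\|x\|_1+\|x'\|_1)\qquad\text{whenever }OP_Ex=P_{E'}x'.$$

*Proof.* For bounded $n$, any isometry works. For large $n$, choose $O$ uniformly at random. Unit vectors $z\in E$ and $z'\in E'$ satisfy
$$\mathbb P(|\langle Oz,z'\rangle|>\rho)\le2e^{-d\rho^2/2}.$$
A union bound over the $n^2$ entries gives the first assertion with probability at least $3/4$.

Let $k=\lfloor c_1n\rfloor$. For each set $S$ of $k$ coordinates, take $1/4$-nets of size at most $9^k$ in the unit spheres of $P_E\mathbb R^S$ and $P_{E'}\mathbb R^S$. If the absolute constant $c_1$ is small enough, then $2\binom nk^29^{2k}e^{-n/64}<1/2$. So we can choose $O$ that also satisfies $|\langle Oz,z'\rangle|\le1/4$ for all pairs of net points. It follows that
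$$|\langle Oz,z'\rangle|\le\tfrac12\|z\|_2\|z'\|_2$$
whenever $z$ and $z'$ are the projections of $k$-sparse vectors onto $E$ and $E'$. For such pairs, $\|Oz-z'\|_2^2\ge\frac34\|z\|_2^2$.

Given $x$ and $x'$, keep their $k$ largest entries and let $z$ and $z'$ be the projections of the results. The Euclidean norms of the discarded parts sum to at most $\delta=(\|x\|_1+\|x'\|_1)/\sqrt k$. Thus $\|Oz-z'\|_2\le\delta$, and $\|P_Ex\|_2\le\|z\|_2+\delta\le3\delta$. ∎

The next lemma places a prescribed subspace inside the kernel of an incoherent pair of bases.

**Lemma 5 (Embedding).** *Let $\varepsilon=1/(2+4C_0)$ and $a,\mu\in(0,1]$. Let $\mathcal C\subset\mathbb R^p$ be a subspace and $I$ a set of coordinates such that $\|v_I\|_1\le\varepsilon a\|v\|_1$ for all $v\in\mathcal C$. There is $c>0$ such that, for all large $n$, there are an orthogonal $n\times n$ matrix $U$ and a $2n\times p$ matrix $\Gamma$ with these properties:*

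*(i) The dictionary $[\mathrm{Id},U]$ has coherence at most $\mu$ and satisfies $\theta_{\lfloor cn\rfloor}\le a$.*

*(ii) $\Gamma\mathcal C\subset\ker[\mathrm{Id},U]$.*

*(iii) The columns of $\Gamma$ have disjoint supports and unit $\ell_1$ norm. Those indexed by $I$ have at most $6/\mu$ nonzero entries.*

*Proof.* Put $q=\lceil2/\mu\rceil\le3/\mu$ and $N=\lfloor n/p\rfloor$, with $n$ large enough that $N\ge q$. Choose disjoint sets $B_1,\dots,B_p\subset\{1,\dots,n\}$, of size $q$ for $i\in I$ and of size $N$ otherwise. Define
$$\Gamma_0e_i=\frac{\mathbf 1_{B_i}}{2|B_i|},\qquad\Gamma v=(\Gamma_0v,-\Gamma_0v).$$
This gives (iii). Moreover, any $k$ coordinates of a vector in $\Gamma\mathcal C$ carry at most a fraction $\varepsilon a+k/N$ of its $\ell_1$ norm.

Let $F=\Gamma_0\mathcal C$, which has dimension at most $p\le n/2$. Apply Lemma 4 with $E=E'=F^\perp$, and set $U=P_F+OP_E$. This matrix is orthogonal and fixes $F$, which gives (ii).

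Vectors in $F$ are constant on each $B_i$ and zero elsewhere. Hence unit vectors in $F$ have entries at most $q^{-1/2}$, and $\|P_F\|_\infty\le1/q\le\mu/2$. The coherence $\|U\|_\infty$ is therefore at most $\mu$ for large $n$.

Any kernel vector has the form $v=(Uy,-y)=v_0+v_1$, where
$$v_0=(P_Fy,-P_Fy)\in\Gamma\mathcal C,\qquad v_1=(OP_Ey,-P_Ey).$$
Lemma 4 with $x=y$ and $x'=Uy$ gives $\|v_1\|_2\le C_0\sqrt{2/n}\,\|v\|_1$. Consequently $\|v_0\|_1\le(1+2C_0)\|v\|_1$, and
$$\theta_k\le(1+2C_0)(\varepsilon a+k/N)+C_0\sqrt{2k/n}.$$
Since $(1+2C_0)\varepsilon=1/2$, this is at most $a$ for $k\le cn$ and a suitable $c>0$. ∎

Now fix the parameters of the theorem. Write $L=L_b$ and set
$$r=\lceil h^2L\rceil,\qquad s=\lceil h^2/b^2\rceil .$$
Then $r\le s$ and $rs\le4h^4L/b^2$.

*Step 1: the sparse block.* We claim that there is an $r\times s$ matrix $H$ with
$$\|H\|_1\ge rs/4,\qquad\|Hy\|_1\le2\sqrt{rL}\,\|y\|_1+4r\|y\|_2\quad\text{for all }y. \tag{4}$$

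Take independent standard Gaussian entries. For $u\in\{\pm1\}^r$, the vector $g=H^Tu/\sqrt r$ is standard Gaussian in $\mathbb R^s$. Let $\varphi(g)$ be its Euclidean distance to the cube $[-2\sqrt L,2\sqrt L]^s$. The tail bound $\mathbb P(|g_1|>\rho)\le e^{-\rho^2/2}$ gives
$$\mathbb E\varphi^2\le2se^{-2L}\le h^2\le r .$$
Since $\varphi$ is 1-Lipschitz, Gaussian concentration gives $\mathbb P(\varphi>4\sqrt r)\le e^{-9r/2}$.

Outside an event of probability $2^re^{-9r/2}<0.03$, every $H^Tu$ is therefore the sum of a vector with entries bounded by $2\sqrt{rL}$ and a vector of Euclidean norm at most $4r$. Since $\|Hy\|_1=\max_u\langle H^Tu,y\rangle$, this gives the second part of (4). By Paley–Zygmund, the first part holds with probability at least $(\sqrt{2/\pi}-1/4)^2>1/4$. The claim follows.

*Step 2: a spreading isometry.* There is a $2s\times s$ matrix $R$ with $R^TR=\mathrm{Id}_s$ such that, for all $y$ and $z$,
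$$\sqrt s\,\|y\|_2\le2C_0\|Ry\|_1,\qquad\sqrt s\,\|R^Tz\|_2\le C_0(\|R^Tz\|_1+\|z\|_1). \tag{5}$$

Indeed, apply Lemma 4 with $E=E'=\mathbb R^s$, and let $E_0\subset\mathbb R^{2s}$ be the graph of the resulting isometry. Then $\sqrt s\|v\|_2\le2C_0\|v\|_1$ on $E_0$. Apply the lemma again in $\mathbb R^{2s}$, with $E=\mathbb R^s\times\{0\}$ and $E'=E_0$, and call the resulting isometry $R$. The first inequality in (5) holds because $Ry\in E_0$. The second is the lemma with $x=(R^Tz,0)$ and $x'=z$.

*Step 3: the two kernels.* For a large absolute constant $A\ge1$, put
$$\omega_1=\frac{A\sqrt{rL}}a,\qquad\omega_2=\frac{Ar}{a\sqrt s},\qquad\omega_3=\frac Ab .$$
Let $\mathcal C_1$ and $\mathcal C_2$ be the ranges of
$$M_1=\begin{bmatrix}HR^T\\ \omega_1R^T\\ \omega_2\,\mathrm{Id}_{2s}\end{bmatrix},\qquad M_2=\begin{bmatrix}\mathrm{Id}_s\\ \omega_3R\end{bmatrix}.$$
Let $I$ be the first $r$ coordinates of $\mathcal C_1$ and $J$ the first $s$ coordinates of $\mathcal C_2$.

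For $v=M_1z$, the bounds (4) and (5), together with $r/\sqrt s\le\sqrt{rL}$, give
$$\|v_I\|_1\le(2+4C_0)\sqrt{rL}\,\|R^Tz\|_1+\frac{4C_0r}{\sqrt s}\|z\|_1\le\frac{2+4C_0}A\,a\|v\|_1 .$$
For $v=M_2y$, (5) gives
$$\|v_J\|_1\le\sqrt s\,\|y\|_2\le\frac{2C_0}A\,b\|v\|_1 .$$
Take $A=(2+4C_0)/\varepsilon$. Lemma 5 then applies to $(\mathcal C_1,I,a,\mu_1)$ in dimension $m$ and to $(\mathcal C_2,J,b,\mu_2)$ in dimension $t$. It provides dictionaries $\Xi$ and $\Phi$ with the required coherences and null space constants, together with maps $\Gamma_1$ and $\Gamma_2$.

*Step 4: the cancellation.* Since $R^TR=\mathrm{Id}_s$, direct multiplication gives
$$\alpha_0:=M_1\begin{bmatrix}R&\ -\omega_3(\mathrm{Id}_{2s}-RR^T)\end{bmatrix}-\begin{bmatrix}0\\0\\ \omega_2R\end{bmatrix}M_2^T=\begin{bmatrix}H&0\\ \omega_1\mathrm{Id}_s&0\\0&-\omega_2\omega_3\mathrm{Id}_{2s}\end{bmatrix}.$$
The first term has its columns in $\mathcal C_1$, and the second has its rows in $\mathcal C_2$. By Lemma 5(ii), $\Gamma_1\alpha_0\Gamma_2^T\in\ker\Psi$.

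The ratio of the $\ell_1$ mass of $\alpha_0$ outside $I\times J$ to its mass on $I\times J$ is at most
$$\frac{s\omega_1+2s\omega_2\omega_3}{rs/4}=\frac{4A}a\sqrt{\frac Lr}+\frac{8A^2}{ab\sqrt s}\le\frac{12A^2}{ah}.$$
By Lemma 5(iii), passing to $\Gamma_1\alpha_0\Gamma_2^T$ preserves both masses, and $I\times J$ becomes a set of at most
$$\frac{36\,rs}{\mu_1\mu_2}\le\frac{144\,h^4L}{b^2\mu_1\mu_2}$$
entries. The theorem follows with $C_*=12A^2$. ∎

### Proof of Corollary 1

The upper bound is Theorem 2 together with $\theta_K\le1$. For the lower bound, let $h=(Kb^2/L_b)^{1/4}$.

If $h\ge1$, apply Theorem 3 with $\mu_1=\mu_2=1$ and with $m$ and $t$ so large that $cm,ct\ge K$. By (3),
$$\theta_K(\Psi)\ge\frac{\theta_{144K}(\Psi)}{144}\ge\frac{ah}{144\,(ah+C_*)},$$
which has the required order.

If $h<1$, apply Lemma 5 to the line spanned by $(\varepsilon a,1-\varepsilon a)$, with $I=\{1\}$, $\mu=1$ and $n$ large. This gives $\Xi$ with $\theta_K(\Xi)\le a$ and $\theta_1(\Xi)\ge\varepsilon a/6$. Construct $\Phi$ in the same way from $b$. By (3), $\theta_K(\Psi)\ge\varepsilon a/6$. ∎

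### Proof of Corollary 2

In the safe range of (i), Theorem 1 gives $\theta_K(\Psi)\le\theta+5\sqrt{K\mu_1\mu_2}<1/2$. In the safe range of (ii), Theorem 2 gives $\theta_K(\Psi)\le C(a_0+c_0^{1/4})$, which is less than $1/2$ when $a_0$ and $c_0$ are small enough.

For the negative statements, apply Theorem 3 with $h=2C_*/a$ and with $cm,ct\ge K$, taking $\mu_1=\mu_2=1$ in (ii). Then $\theta_K(\Psi)\ge2/3$ for every $K\ge C L_b/(a^4b^2\mu_1\mu_2)$. ∎

## References

1. Bobin, J., Moudden, Y., Fadili, J., Starck, J.L.: Morphological diversity and sparsity for multichannel data restoration. J. Math. Imaging Vis. **33** (2009) 149–168, with erratum
2. Donoho, D., Huo, X.: Uncertainty principles and ideal atomic decomposition. IEEE Trans. Inf. Theory **47** (2001) 2845–2862
3. Gribonval, R., Nielsen, M.: Sparse representations in unions of bases. IEEE Trans. Inf. Theory **49** (2003) 3320–3325
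4. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013)
5. Jokar, S., Mehrmann, V.: Sparse representation of solutions of Kronecker product systems. arXiv:0902.4587 (2009)
6. Jokar, S.: Sparse recovery and Kronecker products. In: Conference on Information Sciences and Systems (2010)
7. Duarte, M., Baraniuk, R.: Kronecker compressive sensing. IEEE Trans. Image Process. **21** (2012) 494–504
8. He, Y., Joseph, G.: A hierarchical view of structured sparsity in Kronecker compressive sensing. arXiv:2409.08699 (2024)
9. Cahill, J., Chen, X., Wang, R.: The gap between the null space property and the restricted isometry property. arXiv:1506.03040 (2015)
10. Friedland, S., Li, Q., Schonfeld, D.: Compressive sensing of sparse tensors. IEEE Trans. Image Process. **23** (2014) 4438–4447
11. Foucart, S., Gribonval, R.: Real versus complex null space properties for sparse vector recovery. C. R. Acad. Sci. Paris, Ser. I **348** (2010) 863–865
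12. Lai, M.J., Liu, Y.: The null space property for sparse recovery from multiple measurement vectors. Appl. Comput. Harmon. Anal. **30** (2011) 402–406
13. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41** (1977) 334–351
14. Valiant, P.: The tensor product of two codes is not necessarily robustly testable. In: APPROX-RANDOM (2005) 472–481
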